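\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Time of Asynchronous Nonconvex Optimization\\
for Every Order of Smoothness and Arbitrary Worker Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the wall-clock time that heterogeneous workers need to find a stationary point of a nonconvex function whose gradient and $q$th derivative are Lipschitz. The result covers every order $q\ge2$, gradient noise with a finite moment of any order $p\in(1,2]$, and speeds that vary arbitrarily in time. For $q=1$, the optimal time is known to be the duration of a sequence of equal batches. We show that for $q\ge2$ it is the longest duration of a sequence of unequal batches under an explicit budget. A single algorithm attains this time without knowing the speeds. Up to logarithmic factors in the budget, no randomized algorithm does better, even with all future speeds known. In particular, fast and slow workers together can be polynomially faster than either group alone.
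\end{abstract}

\section{Introduction}

Our subject is the nonconvex problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}f(x),
\end{equation}
where a server learns about $f$ only from the unbiased gradient estimates of $n$ workers. The estimates may have infinite variance, and the workers may run at different and changing speeds. We ask how much wall-clock time is needed to produce $\hat x$ with $\E\|\nabla f(\hat x)\|\le\epsilon$.

The answer is known when only the gradient is assumed Lipschitz. Under bounded variance, Rennala SGD \cite{rennala} and Ringmaster ASGD \cite{ringmaster} are optimal, both for fixed speeds \cite{mishchenko} and for varying speeds \cite{ucm}. Wu and Luo \cite{wuluo} extended the theory to noise with a bounded $p$th moment. In all these results, the optimal time is the time to collect about $L\Delta/\epsilon^2$ consecutive batches of the single size $(\sigma/\epsilon)^{p/(p-1)}$. With fixed speeds, merging two groups of workers therefore gains only a constant factor over the better group.

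On one machine, these rates are not optimal for smoother objectives. With exact gradients, a Lipschitz Hessian gives $\epsilon^{-7/4}$ steps and a Lipschitz third derivative gives $\epsilon^{-5/3}$, up to logarithms \cite{guilty,lilin}. Zhou \cite{zhou} recently proved both exponents optimal for deterministic methods, and Zhang et al.\ \cite{zhang} extended the first lower bound to randomized methods. With noisy gradients, extrapolated momentum reduces the number of samples \cite{nigt,he}.

Much less is known about smoother objectives in parallel. For a Lipschitz Hessian and bounded variance, Rennala NIGT \cite{rnigt} carries the sample complexity of \cite{nigt} to heterogeneous workers, but it still makes $\epsilon^{-2}$ sequential steps. For identical machines with intermittent communication, a Lipschitz Hessian is known to help \cite{glasgow}, and Woodworth et al.\ \cite{woodworth} proved a lower bound in the convex case. Gradient oracles whose cost depends on their accuracy have also been studied for convex problems \cite{paing}. We know of no earlier matching time bounds for \eqref{eq:prob} with heterogeneous workers at any order $q\ge2$.

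We give such bounds for all orders. Our contributions are the following.
\begin{itemize}
\item We identify a function $D(s)$, given in \eqref{eq:D}, which is the number of gradients of accuracy $s$ that the problem requires. One algorithm meets this count at all accuracies simultaneously, up to logarithms (Theorem~\ref{thm:upper}).
\item For fixed speeds, let $t^\star(b)$ be the time to collect $b$ gradients. We prove that the minimax time is
\[
\widetilde\Theta\Big(\sup_{s}\;D(s)\;t^\star\big((\sigma/s)^{\frac p{p-1}}\big)\Big)
\]
(Corollary~\ref{cor:fixed} and Theorem~\ref{thm:lowfixed}). The supremum can be attained at an intermediate accuracy, and merging two groups of workers can gain a polynomial factor.
\item For arbitrary dynamics, we prove that the minimax time is the longest duration of a sequence of batches of accuracies $s_1,s_2,\dots$ with $\sum_l1/D(s_l)\le\widetilde\Theta(1)$ (Theorems~\ref{thm:upper} and~\ref{thm:lowuniv}). No recursion with a constant batch size gives this time. Both lower bounds hold for all randomized algorithms.
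\end{itemize}

\section{Preliminaries}

We write $p'=p/(p-1)$. The letters $c,C$ denote positive constants that depend only on $p$ and $q$ and may change from line to line. Derivatives are measured in operator norm.

\begin{asm}\label{asm:f}
For an integer $q\ge2$, the function $f$ is $q$ times differentiable, $\nabla f$ is $L$-Lipschitz, $\nabla^qf$ is $L_q$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{asm}

\begin{asm}\label{asm:noise}
A query at $x$ returns a vector $g(x;\xi)$, where $\xi$ is a fresh independent sample. For some $p\in(1,2]$ and $\sigma>0$, we have $\E g(x;\xi)=\nabla f(x)$ and $\E\|g(x;\xi)-\nabla f(x)\|^p\le\sigma^p$ for all $x$.
\end{asm}

\begin{asm}[Universal computation model \cite{ucm}]\label{asm:time}
Worker $i$ has a deterministic, continuous, nondecreasing work function $V_i$ with $V_i(0)=0$. A query started at time $t_0$ is completed at the first time $t$ with $V_i(t)-V_i(t_0)\ge1$. The fixed computation model is the case $V_i(t)=t/\tau_i$.
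\end{asm}

\begin{dfn}\label{dfn:alg}
An algorithm may at any time start a query on an idle worker or abandon a running query. Its decisions, query points and output are arbitrary measurable functions of a random seed and of the answers received so far. Communication and server arithmetic take no time.
\end{dfn}

To collect a \emph{batch} of size $b$ at time $t_0$, the server restarts all workers at one point and waits for $b$ answers, as in \cite{rennala}. The batch is complete at time
\[
\Theta_b(t_0)=\min\Big\{t\ge t_0:\ \sum_{i=1}^n\lfloor V_i(t)-V_i(t_0)\rfloor\ge b\Big\},
\]
which may be infinite. This quantity is nondecreasing in $b$ and $t_0$. Since the floor is superadditive,
\begin{equation}\label{eq:super}
\Theta_{b'}(\Theta_b(t_0))\ge\Theta_{b+b'}(t_0).
\end{equation}
In the fixed model we write $\Theta_b(t_0)=t_0+t^\star(b)$, and we have $t^\star(ab)\le\lceil a\rceil t^\star(b)$. For sorted $\tau_i$, the time $t^\star(b)$ is within a constant factor of the familiar expression $\min_m(\sum_{i\le m}1/\tau_i)^{-1}(b+m)$.

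\section{The Algorithm and Main Results}\label{sec:main}

Let $\bar s=(L^q/L_q)^{1/(q-1)}$ and $\Lambda=\log(2+L\Delta/\epsilon^2)$. For $\epsilon\le s\le\bar s$, define
\begin{equation}\label{eq:D}
\lambda(s)=L\Big(\frac s{\bar s}\Big)^{1-\frac1q},\qquad
\mu=L\Big(\frac\epsilon{\bar s}\Big)^{1-\frac1{\min\{q,3\}}},\qquad
D(s)=\frac{\Delta}{\epsilon^2}\min\Big\{\lambda(s),\sqrt{\mu\lambda(s)}\Big\}.
\end{equation}
A batch of size $b(s)=\lceil(\sigma/s)^{p'}\rceil$ gives a gradient with error of order $s$. We will see that such gradients resolve curvature down to $\lambda(s)$. Note that $\lambda(\epsilon)\le\mu\le L$.

A \emph{schedule} is a finite sequence $\bs=(s_1,\dots,s_M)$ in $[\epsilon,\bar s]$. Its \emph{weight} and \emph{duration} are
\[
w(\bs)=\sum_{l=1}^M\frac1{D(s_l)},\qquad
T(\bs)=\Theta_{b(s_M)}\circ\dots\circ\Theta_{b(s_1)}(0).
\]
The central quantity of this paper is
\[
\cT_\epsilon(W)=\sup\{T(\bs):\ w(\bs)\le W\}.
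\]

\begin{thm}\label{thm:upper}
Let Assumptions \ref{asm:f}--\ref{asm:time} hold, with $\epsilon\le\bar s$ and $D(\epsilon)\ge1$. There is an algorithm, using $(p,q,L,L_q,\Delta,\sigma,\epsilon)$ but no knowledge of the speeds, whose output satisfies $\E\|\nabla f(\hat x)\|\le\epsilon$ and whose batches always form a schedule of weight at most $C\Lambda^{7+2p'}$. It therefore stops by time $\cT_\epsilon(C\Lambda^{7+2p'})$.
\end{thm}

\begin{cor}\label{cor:fixed}
In the fixed model this time is at most $C\Lambda^{7+2p'}T^\star$, where
\[
T^\star=\sup_{\epsilon\le s\le\bar s}D(s)\,t^\star(b(s)).
\]
\end{cor}

Indeed, a batch of size $b(s)$ takes time at most $T^\star/D(s)$. Section~\ref{sec:lower} shows that both bounds are tight up to powers of $\Lambda$. Formally putting $\lambda\equiv\mu=L$ gives the bound of \cite{wuluo} for $q=1$.

\begin{remark}\label{rem:examples}
For $n$ identical workers, $T^\star\asymp\tau\,(D(\bar s)+D(\epsilon)(\sigma/\epsilon)^{p'}/n)$. So the optimal number of sequential steps and the optimal number of samples are attained together.

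Unequal workers behave differently. Let $p=2$, $q=3$ and $L=L_3=\Delta=\sigma=1$, so that $D(s)=s^{1/3}\epsilon^{-5/3}$. One worker with $\tau=1$ has $T^\star\asymp\epsilon^{-10/3}$. So does a pool of $\lceil\epsilon^{-2}\rceil$ workers with $\tau=\epsilon^{-5/3}$. Together they have $t^\star(b)\asymp\min\{b,\epsilon^{-5/3}\}$ for $1\le b\le b(\epsilon)$. The supremum is then at $s\asymp\epsilon^{5/6}$, and $T^\star\asymp\epsilon^{-10/3+5/18}$.
\end{remark}

We now describe the algorithm. Replacing $f(x)$ by $f(\ell x)/(L\ell^2)$ with $\ell=\bar s/L$ divides $s,\epsilon,\sigma$ by $\bar s$ and preserves $D$, $b$ and $\Lambda$. Hence \emph{in the algorithm and in all proofs we take $L=L_q=\bar s=1$}. We put
\[
r=\epsilon/\mu,\qquad N=\Delta/(\epsilon r)\ge D(\epsilon).
\]
Thus $r=\epsilon^{1/2}$ for $q=2$, and $r=\epsilon^{1/3}$ for $q\ge3$.

The algorithm is written in terms of \emph{calls}. A call of accuracy $s\in[\epsilon,1]$ at $x$ returns a vector within $s$ of $\nabla f(x)$ and has weight $1/D(s)$. Calls are implemented by a median of batch means, and Theorem~\ref{thm:upper} is obtained by running the algorithm with the smaller target $\epsilon/(C\Lambda^2)$.

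\paragraph{The inner solver.}
Algorithm~\ref{alg:inner} works on a quadratic $Q(y)=\ip gy+\frac12\ip y{Hy}$, where $g$ is known and $H$ is symmetric, possibly indefinite, with $\|H\|\le\bar L$. Put $\ell_j=\bar L4^{-j}$. A \emph{level-$j$ product} takes a vector $v$ and returns $Hv$ with error at most $\ell_j\|v\|$.

The solver takes steps $v_1,v_2,\dots$, with $v_t=0$ for $t\le0$. Define
\[
y_t=\sum_{u\le t}v_u,\qquad \bar y_t=\tfrac12(y_{t-1}+y_t),\qquad Z_t=\sum_{u\le t}\bar y_u .
\]
Let $B$ be the quadratic B-spline with knots $0,1,2,3$. For $j\ge1$, $h=2^j$ and $k\in\mathbb Z$, let $\phi_{j,k}(t)=B(t/h-k)$ and
\begin{equation}\label{eq:coef}
\begin{gathered}
\Pi_{j,k}=\tfrac{17}4Z_{kh}-5Z_{(k-1)h}+\tfrac74Z_{(k-2)h},\\
c_{j,2k}=\Pi_{j,2k}-\tfrac14\Pi_{j+1,k}-\tfrac34\Pi_{j+1,k-1},\qquad
c_{j,2k+1}=\Pi_{j,2k+1}-\tfrac34\Pi_{j+1,k}-\tfrac14\Pi_{j+1,k-1}.
\end{gathered}
\end{equation}
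The vector $c_{j,k}$ is known after step $k2^j$. It is the correction that time scale $2^j$ makes to the forecast of the path at scale $2^{j+1}$. The momentum kernel is
\[
m_u=10^4\sum_{j=0}^{J-1}\ell_j\,\one[u\le12\cdot2^j],\qquad u\ge1,
\]
which decays like $u^{-2}$.

\begin{algorithm}[t]
\caption{$\textsc{Solve}(H,g,\rho,\nu)$, with $K=2^J$ steps}\label{alg:inner}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,K$}
\STATE for all $1\le j<J$ and $k\ge1$ with $k2^j=t-1$, obtain a level-$j$ product $a_{j,k}\approx Hc_{j,k}$
\STATE $\hat g_t\gets g+\sum a_{j,k}\,(\phi_{j,k}(t)-\phi_{j,k}(t-1))$, summed over the products obtained so far
\STATE define $v_t$ by $\ 2\nu Kv_t+\sum_{u\ge1}m_u(v_t-v_{t-u})=-\hat g_t$\label{line:step}
\STATE if $\sum_{u\le t}\|v_u\|\ge\rho$, scale $v_t$ down so that equality holds and leave the loop
\ENDFOR
\STATE let $T$ be the last step taken, and put $v_t=0$ for $t>T$
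\STATE $\cE\gets2\nu K\sum_t\|v_t\|^2+\frac12\sum_{u\ge1}m_u\sum_{t\in\mathbb Z}\|v_t-v_{t-u}\|^2$
\STATE if $\cE\ge2\nu\rho^2$, return the \emph{descent direction} $y=y_T$
\STATE otherwise return the \emph{Newton step} $z=\sum_{t=1}^K\beta_t\bar y_t$, where $\beta_t=4\min\{t,K-t\}/K^2$
\end{algorithmic}
\end{algorithm}

\paragraph{The outer loop.}
Let $\epsilon_1=C_1\Lambda\epsilon$ for a large constant $C_1$, and set
\[
\eta=10^7,\qquad\delta_i=10^{-5}2^{-i},\qquad I=1+\lceil\log_2(1/\epsilon)\rceil,\qquad 4^{-J}<\mu\le4^{1-J}.
\]
The outer loop runs in epochs, starting from the center $x=0$. In an epoch with center $x$, let $P$ be the Taylor polynomial of degree $\min\{q,3\}$, at $u=0$, of
\[
u\mapsto\frac{f(x+ru)-f(x)}{\epsilon_1r}.
\]
This polynomial is never formed. For $\nabla P(u)$ we use the estimate of $\nabla f(x+ru)$ from Lemma~\ref{lem:track}, divided by $\epsilon_1$. For a level-$j$ product with $\nabla^2P(u)$ we use Lemma~\ref{lem:hvp} at $x+ru$ with $\lambda(s)=4^{-j}$, multiplied by $r/\epsilon_1$. To \emph{test} a point $u$, we insert gradient estimates into Simpson's formula
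\[
P(u)=\tfrac16\ip{\nabla P(0)+4\nabla P(u/2)+\nabla P(u)}{u}.
\]
If the result is at most $-4$, the test \emph{passes} and a new epoch begins at once with center $x+ru$. Algorithm~\ref{alg:outer} shows one epoch. We allow at most $\lfloor N\rfloor+1$ epochs, and output the current center if they run out.

\begin{algorithm}[t]
\caption{One epoch with center $x$}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $u_0\gets0$, $\ g_0\gets$ estimate of $\nabla P(0)$
\FOR{$i=0,\dots,I-1$}
\STATE run $\textsc{Solve}(\nabla^2P(u_i),\,g_i,\,\delta_i,\,\eta/\delta_i)$
\IF{it returns a Newton step $z_i$}
\STATE test $u_i+tz_i$ for $t\in\{\frac14,\pm1,\pm1/\delta_i\}$
\STATE $u_{i+1}\gets u_i+z_i$, $\ g_{i+1}\gets$ estimate of $\frac12\nabla P(u_i+z_i)+\frac12\nabla P(u_i-z_i)-\nabla P(u_i)$
\ELSE
\STATE with the returned $y$ and $t\in\{\frac14,\pm1\}$, test $ty$ if $i=0$, and $u_i+ty/\delta_i\pm\sqrt{1/\delta_i-1}\,z_{i-1}$ if $i\ge1$
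\STATE stop and output $x$ \quad(never reached when all calls are accurate)
\ENDIF
\ENDFOR
\STATE stop and output $x+ru_I$
\end{algorithmic}
\end{algorithm}

\section{The Complexity Analysis}\label{sec:analysis}

This section states the four lemmas behind Theorem~\ref{thm:upper}. The proofs are in Appendix~\ref{app:upper}. All four are deterministic, so the errors of the calls may be adversarial. The first turns cheap gradients into curvature information by differencing over a long segment.

\begin{lem}\label{lem:hvp}
For any $x$ and $v$, $q$ calls of accuracy $s$ give $\nabla^2f(x)v$ with error at most $C\lambda(s)\|v\|$. If $\|v\|\le s^{1/q}$, they also give $\nabla f(x+v)-\nabla f(x)$ with the same error bound.
\end{lem}

For $q\ge4$ we cannot afford even one call of accuracy $\epsilon$ per epoch. The second lemma avoids such calls by chaining differences along the path.

\begin{lem}\label{lem:track}
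Suppose $M$ points are presented one by one, with consecutive points at distance at most $6r$. Then each gradient can be estimated on arrival with error at most $C\Lambda\epsilon$, using calls of total weight at most $C\Lambda(1+M/N)$.
\end{lem}

The third lemma is the main step. It achieves the accelerated rate on a quadratic, although a product of precision $4^{-j}$ is computed only once every $2^j$ steps.

\begin{lem}\label{lem:solve}
Let $J\ge1$ and $\nu\ge10^6\bar LJ/K^2$. Algorithm~\ref{alg:inner} uses at most $K2^{-j}$ level-$j$ products for each $1\le j<J$. It returns a vector of norm at most $\rho$. A descent direction satisfies $Q(y)\le-\nu\rho^2$, and a Newton step satisfies $\|g+Hz\|\le10\nu\rho$.
\end{lem}

The last lemma passes from quadratics to cubics. If the cubic term prevents the Newton steps from shrinking, that same term produces a large decrease.

\begin{lem}\label{lem:epoch}
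Suppose all calls are accurate. Then every epoch either moves the center and decreases $f$ by at least $\epsilon r$, or outputs a point with $\|\nabla f\|\le C\Lambda^2\epsilon$.
\end{lem}

\paragraph{Discussion.}
Momentum methods accumulate errors, and most products in Algorithm~\ref{alg:inner} are very inaccurate. Two cancellations make the method stable. First, $c_{j,k}$ vanishes when the velocity is locally constant, so the error of a product is proportional to the local oscillation of the velocity. Second, this error enters $\hat g_t$ with a time profile of mean zero, so it does work only against that same oscillation. The total work of the errors is thus quadratic in the oscillation, and the kernel $m_u$ dissipates more than this amount at every time scale.

Several ingredients have precedents. Differencing over long segments underlies \cite{nigt,he}, and inexact Newton steps are used in parallel convex optimization in \cite{bullins}. The anchors in the proof of Lemma~\ref{lem:track} follow nested variance reduction \cite{snvrg}. Stopping on a long path and averaging otherwise follows \cite{lilin}. Power-law memory was used to accelerate SGD on quadratics in \cite{yarotsky}. Second-order methods that exploit third-order smoothness appear for convex problems in \cite{nesterov}, and the oddness of the cubic term is exploited in \cite{guilty}.

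\section{The Lower Complexity Bounds}\label{sec:lower}

We say that accuracy $\epsilon$ is \emph{unattainable by time $t$} if the following holds in all sufficiently large dimensions. For every algorithm of Definition~\ref{dfn:alg} that outputs $\hat x$ by time $t$, some instance satisfying Assumptions~\ref{asm:f} and~\ref{asm:noise} has $\E\|\nabla f(\hat x)\|>\epsilon$. The algorithm may know every $V_i$ in advance.

Both lower bounds come from one lemma, proved in Appendix~\ref{app:lower}. It says that any light schedule can be imposed on every algorithm, in the prescribed order.

\begin{lem}\label{lem:force}
There is a constant $c_0>0$ with the following property. Let $\epsilon\le\bar s$ and $D(\epsilon)\ge1/c_0$, and let $(s_1,\dots,s_M)$ have weight at most $c_0$. Let $Y_1,\dots,Y_M$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\pi(s_l)$, where $\pi(s)=\min\{1,(Cs/\sigma)^{p'}\}$. If
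\[
\Pr\big(\Theta_{Y_M}\circ\dots\circ\Theta_{Y_1}(0)>t\big)\ge\tfrac12,
\]
then accuracy $\epsilon$ is unattainable by time $t$.
\end{lem}

The hard function is a chain with one link for each entry of the schedule. Its potential is adapted from Carmon et al.\ \cite{carmon2}, and it spaces the nonconvex coordinates apart in the spirit of Zhou's block chain \cite{zhou}. Links with bounded force come from Woodworth et al.\ \cite{woodworth}, the random gate from Arjevani et al.\ \cite{arjevani}, and the rotation with soft projection from \cite{carmon1}. The new feature is that links of arbitrary, different stiffnesses can be joined in any order, at a cost in function value proportional to the weight of the schedule.

\subsection{The Fixed Computation Model}

\begin{thm}\label{thm:lowfixed}
Let $\epsilon\le\bar s$ and $D(\epsilon)\ge C$. For any $\tau_1,\dots,\tau_n$, accuracy $\epsilon$ is unattainable by time $cT^\star$.
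\end{thm}

This matches Corollary~\ref{cor:fixed} up to a factor that does not depend on $n$, $d$, $\sigma$ or the speeds. Table~\ref{tab} compares the result with earlier work.

\begin{table}[t]
\centering
\caption{Time in the fixed model when $L=L_q=\Delta=\sigma=1$, with logarithms omitted. Suprema are over $s\in[\epsilon,1]$.}\label{tab}
\medskip
\begin{tabular}{lcclc}
\toprule
Source & Order & Noise & Time & Tight\\
\midrule
\cite{rennala,ringmaster} & $q=1$ & $p=2$ & $\epsilon^{-2}\,t^\star(\epsilon^{-2})$ & yes\\
\cite{wuluo} & $q=1$ & $p\in(1,2]$ & $\epsilon^{-2}\,t^\star(\epsilon^{-p'})$ & yes\\
\cite{rnigt} & $q=2$ & $p=2$ & $\epsilon^{-2}\,t^\star(\epsilon^{-3/2})$ & no\\
\midrule
This paper & $q=2$ & $p\in(1,2]$ & $\sup_s s^{1/4}\epsilon^{-7/4}\,t^\star(s^{-p'})$ & yes\\
This paper & $q=3$ & $p\in(1,2]$ & $\sup_s s^{1/3}\epsilon^{-5/3}\,t^\star(s^{-p'})$ & yes\\
This paper & $q\ge4$ & $p\in(1,2]$ & $\sup_s\min\{s^{\frac{q-1}q}\epsilon^{-2},\,s^{\frac{q-1}{2q}}\epsilon^{-5/3}\}\,t^\star(s^{-p'})$ & yes\\
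\bottomrule
\end{tabular}
\end{table}

\subsection{The Universal Computation Model}

\begin{thm}\label{thm:lowuniv}
Let $\epsilon\le\bar s$ and $D(\epsilon)\ge C$. For any $V_1,\dots,V_n$, accuracy $\epsilon$ is unattainable by any time $t<\cT_\epsilon(c/\Lambda)$.
\end{thm}

Since workers may pause, a logarithmic change of the budget can change the time by any factor. The meaningful comparison is the accuracy reached by a given deadline, and there the loss is polylogarithmic.

\begin{cor}\label{cor:deadline}
Fix any dynamics and any deadline $t$. If some algorithm guarantees accuracy $\epsilon/(C\Lambda^{5+2p'})$ by time $t$ in all dimensions, then the algorithm of Theorem~\ref{thm:upper} reaches accuracy $\epsilon$ by time $t$.
\end{cor}

\begin{remark}
Unequal batches are essential in $\cT_\epsilon$. Let $p=q=2$ and $L=L_2=\Delta=\sigma=1$, so a batch of size $b$ has weight of order $b^{1/8}\epsilon^{7/4}$. Fix an integer $a\le\epsilon^{-1/4}$. Each morning one worker computes $a^8$ gradients. Each afternoon $\lceil\epsilon^{-2}\rceil$ identical workers compute $a$ gradients apiece. One batch of size $a^8$ followed by $a$ batches of size one fills a day at weight $2a\epsilon^{7/4}$. A constant size $b$ spends weight of order at least $(a+\lfloor a^8/b\rfloor)b^{1/8}\epsilon^{7/4}\gtrsim a^{15/8}\epsilon^{7/4}$ per day. Constant schedules thus underestimate the time by a factor of order $a^{7/8}$.
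\end{remark}

\section{Conclusion}

Under higher-order smoothness, the time complexity of asynchronous optimization depends on how fast the workers deliver batches of every size. We characterized this dependence for all orders, all tail indices and all computation dynamics.

Three limitations remain. The bounds differ by a power of $\Lambda$, and we do not know which logarithms are necessary. The lower bounds need high dimension. Finally, the algorithm uses the problem parameters and has very large constants, and we have not tested it numerically.

\appendix

\section{The Proofs for Results in Sections \ref{sec:main} and \ref{sec:analysis}}\label{app:upper}

The condition $D(\epsilon)=\Delta\epsilon^{-1-1/q}\ge1$ gives $\Delta/\epsilon^2\ge\epsilon^{-1/2}$. Hence $\log(1/\epsilon)\le2\Lambda$, and $I,J\le C\Lambda$.

\subsection{The Proof of Lemma \ref{lem:hvp}}

Assume $v\ne0$. Let $\varphi(t)=\nabla f(x+tv/\|v\|)$ and $\rho=s^{1/q}$, so that $s/\rho=\lambda(s)$. Let $\varphi_0$ be the Taylor polynomial of $\varphi$ at $0$ of degree $q-1$. On $[0,\rho]$ we have $\|\varphi-\varphi_0\|\le s$ and $\|\varphi'-\varphi_0'\|\le\lambda(s)$.

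Make calls at $q$ equally spaced nodes of $[0,\rho]$, and let $\hat\varphi$ be the polynomial interpolating the answers. Then $\hat\varphi-\varphi_0$ has degree at most $q-1$ and norm at most $2s$ at the nodes. By Lagrange's formula, its derivative has norm at most $Cs/\rho$ on $[0,\rho]$. Thus $\|\hat\varphi'-\varphi'\|\le C\lambda(s)$ there. The required estimates are $\|v\|\hat\varphi'(0)$ and $\hat\varphi(\|v\|)-\hat\varphi(0)$. \qed

\subsection{The Proof of Lemma \ref{lem:track}}

Let $\rho_j=2^{-j}\epsilon^{1/q}$, and let $J'\le C\Lambda$ be the first index $j\ge0$ with $\rho_j\le\epsilon$. Put $s_0=\epsilon$, and for $j<J'$ define $s_j\in[\epsilon,1]$ by $\lambda(s_j)=\epsilon/\rho_j$. The two definitions agree at $j=0$.

Label each point by the length of the polygonal path leading to it. The \emph{level-$j$ anchor} of a point is the earliest point whose label lies in the same interval $[k\rho_j,(k+1)\rho_j)$. A level-$(j+1)$ anchor determines its level-$j$ anchor, and the two are at distance at most $\rho_j\le s_j^{1/q}$.

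At each new level-$0$ anchor, make one call of accuracy $\epsilon$. At each new level-$(j+1)$ anchor with $j<J'$, use Lemma~\ref{lem:hvp} with $s_j$ to estimate its gradient minus the gradient at its level-$j$ anchor. The error is at most $C\lambda(s_j)\rho_j=C\epsilon$. For a given point, output the sum of the stored estimates of its anchors. This is within $C\Lambda\epsilon$ of the gradient at its level-$J'$ anchor, which is within $\rho_{J'}\le\epsilon$ of the wanted gradient.

There are at most $\min\{M,1+6rM/\rho_j\}$ anchors of level $j$. Also
\[
\frac1{D(s_j)}=\frac\epsilon\Delta\max\{\rho_j,\sqrt{\rho_jr}\}\le\frac\epsilon\Delta\max\{\rho_j,r\}.
\]
Each level therefore has weight at most $C(\epsilon/\Delta)(\rho_0+Mr)=C(1/D(\epsilon)+M/N)$. Summing over the levels proves the lemma. \qed

\subsection{The Proof of Lemma \ref{lem:solve}}

The count of products and the norm bound are immediate.

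\paragraph{Part I: Expansion of the path.}
We use standard properties of the quadratic B-spline \cite{deboor}. It is nonnegative and $1$-Lipschitz, and it vanishes outside $(0,3)$. Its integer shifts are linearly independent and sum to one. Moreover
\[
B(u/2)=\frac14\sum_{i=0}^3\binom3iB(u-i),\qquad
\sum_k\big(k+\tfrac32\big)B(u-k)=u,\qquad
\sum_k(k+1)(k+2)B(u-k)=u^2 .
\]
Let $Z^{(j)}=\sum_k\Pi_{j,k}\phi_{j,k}$. The rule $\psi\mapsto\frac{17}4\psi(k)-5\psi(k-1)+\frac74\psi(k-2)$ sends $1,u,u^2$ to $1$, $k+\frac32$, $(k+1)(k+2)$. Hence $Z^{(j)}=Z$ whenever $Z$ is a quadratic polynomial in $t$. The first identity above gives $Z^{(j)}-Z^{(j+1)}=\sum_kc_{j,k}\phi_{j,k}$.

Add a level $0$ by setting $c_{0,k}=Z_k-Z^{(1)}(k)$ and $\phi_{0,k}(t)=\one[t=k]$. Since $Z_t=0$ for $t\le0$, all coefficients with $k\le0$ vanish, and $Z^{(J)}(t)=0$ for $t\le K$. Therefore
\[
Z_t=\sum_{j=0}^{J-1}\sum_{k\ge1}c_{j,k}\phi_{j,k}(t),\qquad0\le t\le T.
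\]
From now on, sums over $(j,k)$ range over the products obtained by the algorithm and the pairs $(0,k)$ with $1\le k\le T$. No other pair contributes to the last display. Level $j$ has at most $K2^{-j}$ such pairs.

Put $e_{j,k}=a_{j,k}-Hc_{j,k}$, with $a_{0,k}=0$. Then $\|e_{j,k}\|\le\ell_j\|c_{j,k}\|$ for all $j\ge0$. Write $\phi^-_{j,k}(t)=\phi_{j,k}(t)-\phi_{j,k}(t-1)$. Since $\bar y_t=Z_t-Z_{t-1}$,
\begin{equation}\label{eq:err}
\hat g_t-\nabla Q(\bar y_t)=\sum_{j,k}e_{j,k}\,\phi^-_{j,k}(t),\qquad1\le t\le T.
\end{equation}

\paragraph{Part II: The two cancellations.}
Fix $(j,k)$ and let $h=2^j$. Let $\mathcal I$ be the set of the $12h$ integers in $((k-9)h,(k+3)h]$. Let $\bar v$ be the mean of $v_t$ over $\mathcal I$, and put $S_{j,k}=\sum_{t\in\mathcal I}\|v_t-\bar v\|$.

The vector $c_{j,k}$ is a combination of values $Z_t$ with $(k-9)h\le t\le kh$, and its coefficients have absolute sum at most $22$. By Part I, this combination annihilates quadratic polynomials. On that range, $y_t$ is within $S_{j,k}$ of an affine function with slope $\bar v$, so $Z_t$ is within $9hS_{j,k}$ of a quadratic. Hence
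\begin{equation}\label{eq:c1}
\|e_{j,k}\|\le200\,\ell_jhS_{j,k}.
\end{equation}
The sequence $\phi^-_{j,k}$ is supported in $\mathcal I$, sums to zero, and is bounded by $1/h$. Hence
\begin{equation}\label{eq:c2}
\Big\|\sum_t\phi^-_{j,k}(t)v_t\Big\|\le S_{j,k}/h .
\end{equation}
By Cauchy--Schwarz,
\[
S_{j,k}^2\le|\mathcal I|\sum_{t\in\mathcal I}\|v_t-\bar v\|^2=\sum_{t,t'\in\mathcal I,\ t'<t}\|v_t-v_{t'}\|^2 .
\]
Each integer lies in at most $12$ windows of level $j$. Therefore
\begin{equation}\label{eq:S}
\cS:=\sum_{j,k}\ell_jS_{j,k}^2\le12\sum_j\ell_j\sum_{1\le u\le12\cdot2^j}\sum_{t\in\mathbb Z}\|v_t-v_{t-u}\|^2\le\frac{24}{10^4}\cE\le\frac\cE{400}.
\end{equation}

\paragraph{Part III: Descent directions.}
Take the inner product of the left side of line~\ref{line:step} with $v_t$ and sum over $t$. The result is exactly $\cE$. Thus $\sum_t\ip{\hat g_t}{v_t}=-\cE$ if no step was scaled. If the last step was scaled from $v$ to $\theta v$ with $\theta\in[0,1]$, this sum changes by $(2\nu K+\sum_um_u)\,\theta(\theta-1)\|v\|^2\le0$. So in both cases it is at most $-\cE$.

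The midpoint rule is exact for quadratics, so $Q(y_T)=\sum_t\ip{\nabla Q(\bar y_t)}{v_t}$. By \eqref{eq:err}--\eqref{eq:S},
\[
Q(y_T)\le-\cE+200\,\cS\le-\cE/2 .
\]
This is at most $-\nu\rho^2$ when $\cE\ge2\nu\rho^2$.

\paragraph{Part IV: Newton steps.}
Let $\cE<2\nu\rho^2$. Since $\cE\ge2\nu(\sum_t\|v_t\|)^2$, the path is shorter than $\rho$. So $T=K$ and line~\ref{line:step} holds at every step.

Extend $\beta_t$ by zero outside $[0,K]$. These weights sum to one, are at most $2/K$, and are $4/K^2$-Lipschitz. Also $\sum_uum_u\le78\cdot10^4\bar LJ\le\nu K^2$. Hence
\[
\Big\|\sum_t\beta_t\hat g_t\Big\|=\Big\|\sum_t\Big(2\nu K\beta_t+\sum_um_u(\beta_t-\beta_{t+u})\Big)v_t\Big\|\le8\nu\rho .
\]
Since $\sum_t\phi_{j,k}(t)=2^j$, summation by parts gives $|\sum_t\beta_t\phi^-_{j,k}(t)|\le4\cdot2^j/K^2$. By \eqref{eq:c1}, the $\beta$-average of \eqref{eq:err} has norm at most
\[
\frac{800}{K^2}\sum_{j,k}\ell_j4^jS_{j,k}
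\le\frac{800}{K^2}\sqrt{\cS}\Big(\sum_{j<J}K2^{-j}\ell_j16^j\Big)^{1/2}
\le\frac{800\sqrt{\bar L\cS}}K\le\sqrt{\nu\cS}\le\nu\rho .
\]
As $g+Hz=\sum_t\beta_t\nabla Q(\bar y_t)$, we obtain $\|g+Hz\|\le9\nu\rho$. \qed

\subsection{The Proof of Lemma \ref{lem:epoch}}

\paragraph{Part I: The local model.}
Let $q\ge3$ and let $e$ be a unit vector. The map $t\mapsto\nabla^2f(x+te)$ has norm at most $1$. On $[-1,1]$ it is within $1$ of its Taylor polynomial of degree $q-2$, whose coefficients are therefore bounded by $C$. Thus $\nabla^3f$ is bounded by $C$. It is also $C$-Lipschitz, by assumption if $q=3$ and by the bound on $\nabla^4f$ if $q\ge4$.

It follows, for every $q\ge2$, that within distance $2r$ of $x$ the Taylor polynomial of degree $\min\{q,3\}$ approximates $\nabla^2f$, $\nabla f$ and $f$ with errors $C\mu$, $C\epsilon$ and $C\epsilon r$.

Every point used in an epoch has $\|u\|\le2$. So Lemma~\ref{lem:track} applies to the sequence of all gradient requests of the run. For $C_1$ large we obtain the following facts.
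\begin{itemize}
\item Each estimate of $\nabla P$ has error at most $1$, and each test has error at most $2$. A failed test implies $P(u)\ge-6$. A passed test implies $P(u)\le-2$, and hence $f(x+ru)\le f(x)-\epsilon r$.
\item With $\bar L=Cr/\epsilon_1$, the matrix $H_i=\nabla^2P(u_i)$ has norm at most $\bar L$. A level-$j$ product has error at most $\ell_j\|v\|$, because $4^{-j}\ge\mu$ for $j<J$.
\item Lemma~\ref{lem:solve} applies, because $10^6\bar LJ4^{-J}\le C\Lambda\epsilon/\epsilon_1\le1\le\eta/\delta_i$. So a Newton step has $\|g_i+H_iz_i\|\le10\eta$, and a descent direction has $\ip{g_i}y+\frac12\ip y{H_iy}\le-\eta\delta_i$. Both have norm at most $\delta_i$.
\item The constant tensor $\Gamma=\nabla^3P$ has norm at most $1/\epsilon$.
\end{itemize}
It remains to show that if every test fails, then all $I$ stages return Newton steps and the output is nearly stationary. So assume that every test fails.

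For any cubic $\psi(t)=at+bt^2+c't^3$, we have $64\psi(\frac14)+5\psi(1)+6\psi(-1)=15(a+b)$. Thus
\begin{equation}\label{eq:cubic}
\min\{\psi(\tfrac14),\psi(1),\psi(-1)\}\le(a+b)/5 .
\end{equation}

\paragraph{Part II: Newton steps.}
The vector $g_{i+1}$ is within $2$ of $\frac12\Gamma[z_i,z_i]$, and
\[
\nabla P(u_{i+1})=\nabla P(u_i)+H_iz_i+\tfrac12\Gamma[z_i,z_i].
\]
By induction, $e_i=\nabla P(u_i)-g_i$ satisfies $\|e_i\|\le1+i(10\eta+2)$. So both $\|e_i\|$ and $\|\nabla P(u_i)+H_iz_i\|$ are at most $11\eta(i+1)$. Put $\omega_i=11\eta(i+1)\delta_i$. Then $\omega_i\le1100$ and $\sum_i\omega_i\le4400$.

Let $W_i=6+P(u_i)$. This is nonnegative, because $P(u_0)=0$ and each later $u_i$ has been tested. Write
\[
\psi(t)=P(u_i+tz_i)-P(u_i)=at+bt^2+c't^3 .
\]
Then $|a+2b|\le\omega_i$, and $\psi\ge-W_i$ at the five tested values of $t$.

The values $t=\pm1/\delta_i$ give $b^+:=b+\delta_i^2W_i\ge0$ and $c'\le\delta_ib^+-\delta_i^2a$. Hence
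\[
\psi(1)\le(1-\delta_i^2)a+b+\delta_ib^+\le\omega_i-(1-2\delta_i^2)b+\delta_ib^+\le\omega_i+\delta_i^2W_i .
\]
So $W_{i+1}\le(1+\delta_i^2)W_i+\omega_i$, which gives $W_i\le5000$ throughout.

Next, \eqref{eq:cubic} gives $a+b\ge-5W_i$, so $b\le5W_i+\omega_i$. The value $t=-1$ gives $c'\le W_i+3b+\omega_i$. Therefore
\begin{equation}\label{eq:curv}
\tfrac12\ip{z_i}{H_{i+1}z_i}=b+3c'\le53W_i+13\omega_i\le3\cdot10^5 .
\end{equation}

\paragraph{Part III: Descent directions are impossible.}
Suppose stage $0$ returns $y$. By \eqref{eq:cubic}, some tested point has $P\le-\eta\delta_0/5+1=-19$. This is a contradiction.

Suppose stage $i\ge1$ returns $y$. Put $z=z_{i-1}$ and $\gamma=1/\delta_i$. The average of $P$ over the two points $u_i+t\gamma y\pm\sqrt{\gamma-1}\,z$ equals
\[
P(u_i+t\gamma y)+\frac{\gamma-1}2\Big(\ip z{H_iz}+t\gamma\,\Gamma[z,z,y]\Big).
\]
Substitute $\nabla P(u_i)=g_i+e_i$ and $\frac12\Gamma[z,z]=g_i+e'$, where $\|e'\|\le2$. The average becomes
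\[
P(u_i)+\gamma^2\Big(t\ip{g_i}y+\frac{t^2}2\ip y{H_iy}+\frac{\gamma t^3}6\Gamma[y,y,y]\Big)
+\frac{\gamma-1}2\ip z{H_iz}+t\ip{e_i+(\gamma-1)e'}{\gamma y}.
\]
Use \eqref{eq:cubic}, \eqref{eq:curv}, $\|\gamma y\|\le1$ and $\|e_i\|\le\gamma\omega_i$. Some tested point $u$ then satisfies
\[
6+P(u)\le5000+\gamma\big(-\eta/5+3\cdot10^5+1100+2\big)<0 .
\]
This is again a contradiction.

So all $I$ stages return Newton steps. Then $\|g_I\|\le2+\|\Gamma\|\delta_{I-1}^2\le3$ and $\|e_I\|\le C\Lambda$. Hence $\|\nabla f(x+ru_I)\|\le C\Lambda\epsilon_1\le C\Lambda^2\epsilon$. \qed

\subsection{The Proof of Theorem \ref{thm:upper}}

\paragraph{The weight of the calls.}
A call with $\lambda(s)=4^{-j}\ge\mu$ has weight $2^j\sqrt\mu/N$, and $K\sqrt\mu\le2$. So one run of \textsc{Solve} has weight at most $CJ/N$. There are at most $2NI$ runs and $CNI$ gradient requests. Together with Lemma~\ref{lem:track}, the total weight is at most $C\Lambda^2$. This count holds whether or not the calls are accurate.

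If they are accurate, Lemma~\ref{lem:epoch} shows that the center moves at most $N$ times. The output then satisfies $\|\nabla f\|\le C\Lambda^2\epsilon$.

Now run the method with target $\epsilon'=\epsilon/(C_2\Lambda^2)$, and mark the corresponding quantities with a prime. We have $\Lambda'\le(5+2\log C_2)\Lambda$. So for $C_2$ large, accurate calls give $\|\nabla f(\hat x)\|\le\epsilon/2$. The calls satisfy $\sum1/D'(s)\le C\Lambda^2$, and there are at most $e^{C\Lambda}$ of them.

\paragraph{Implementing a call.}
For independent centered vectors, $\E\|\sum_lX_l\|^p\le2\sum_l\E\|X_l\|^p$ \cite[Lemma 10]{hubler}. So a mean of $b$ answers has expected error at most $2\sigma b^{-1/p'}$.

For $s\in[\epsilon',1]$, put $s^+=\max\{s,\epsilon\}$. Average $\lceil(60s^+/s)^{p'}\rceil\le C\Lambda^{2p'}$ batches of size $b(s^+)$. By Markov's inequality, this mean is within $s/3$ of the gradient with probability at least $0.9$. Form $k$ independent such means. Return one that is within $2s/3$ of more than half of them, or any one if none exists, as in \cite{hsu}. If more than half of the means are within $s/3$ of the gradient, the result is within $s$. By Hoeffding's inequality this fails with probability at most $e^{-0.3k}$.

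In every run, $\|\nabla f(\hat x)\|\le\sqrt{2\Delta}+2r'(N'+2)\le\epsilon e^{C\Lambda}$. With $k=\lceil C\Lambda\rceil$ and $C$ large, a union bound shows that failures contribute at most $\epsilon/2$ to the expectation. Hence $\E\|\nabla f(\hat x)\|\le\epsilon$.

Finally, $1/D(s^+)\le(\epsilon/\epsilon')^2/D'(s)$. The batches therefore form a schedule of weight at most $C\Lambda^2\cdot\Lambda^4\cdot\Lambda^{1+2p'}$. \qed

\section{The Proofs for Results in Section \ref{sec:lower}}\label{app:lower}

\subsection{The Hard Chain}

Fix a schedule $\bs$, and put
\[
h_l=\frac N{D(s_l)}=\max\Big\{\frac\mu{\lambda(s_l)},\sqrt{\frac\mu{\lambda(s_l)}}\Big\},\qquad\omega=\frac{r^q}\epsilon\le1 .
\]
Then $\sum_lh_l=Nw(\bs)$ and $h_l\le\mu/\lambda(\epsilon)=\omega^{-1/q}$.

We build a path of links $i=1,\dots,m$, where link $i$ joins nodes $i-1$ and $i$. The links are grouped into consecutive blocks. Block $k$ has an \emph{amplitude} $\alpha_k\ge1$, and its links have \emph{shares} $\theta_i>0$ that sum to one. The first block is a single link of amplitude one. The other blocks are read off the schedule in order.
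\begin{itemize}
\item A maximal run of entries with $h_l\le1$ is cut greedily into groups whose $h_l$ sum to at most one. Each group becomes a block of amplitude one. It has one link assigned to each entry, with share proportional to $h_l$, so that $\theta_i\ge h_l$.
\item An entry with $h_l>1$, say $2^a\le h_l<2^{a+1}$, becomes a sequence of single-link blocks with amplitudes $1,2,\dots,2^a,h_l,2^a,\dots,2,1$. The middle link is assigned to the entry.
\end{itemize}
Adjacent amplitudes differ by a factor of at most two. A run of total size $h$ yields at most $2h+1$ groups. An entry with $h_l>1$ yields total amplitude at most $5h_l$. Hence
\begin{equation}\label{eq:amp}
\sum_k\alpha_k\le6Nw(\bs)+2 .
\end{equation}

For link $i$ in block $k$, define its stiffness and saturation length by
\[
\kappa_i=\frac1{\alpha_k\theta_i^2},\qquad\rho_i=(\kappa_i/\omega)^{\frac1{q-1}} .
\]
Unassigned links have $\kappa_i\le1$. A link assigned to $s_l$ has $\kappa_i\le\lambda(s_l)/\mu$. Since $\mu\omega=r^{q-1}$, such a link satisfies $\rho_i\le s_l^{1/q}/r$ and
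\begin{equation}\label{eq:signal}
\kappa_i\rho_i\le s_l/\epsilon .
\end{equation}

For $x\in\R^m$, put $u_0=1$ and $u_i=x_i/\gamma_i$. Here $\gamma_i=\alpha_k$ if node $i$ ends block $k$, and $\gamma_i=\alpha_k\sqrt{\theta_i+\theta_{i+1}}$ if node $i$ is interior to block $k$. Let $z_k$ be the value of $u$ at the end of block $k$, with $z_0=1$. Let $R=1$ if $q=2$, and $R=1/r$ if $q\ge3$. In both cases $R^2\le1/\mu$ and $R^{3-q}=\omega$. Define
\begin{gather*}
\Upsilon(z)=1000\int_1^z\frac{t^2(t-1)}{(1+t^2/R^2)^{3/2}}\,dt,\\
F(x)=\sum_k\Big[\alpha_k\Upsilon(z_k)+\sum_{i\in\text{block }k}\kappa_i\rho_i^2\log\cosh\frac{\alpha_k\sqrt{\theta_i}\,(u_{i-1}-u_i)}{\rho_i}\Big].
\end{gather*}

\begin{lem}\label{lem:chain}
The function $F$ has the following properties.
\begin{enumerate}
\item[(a)] $F\ge0$ and $F(0)\le C(Nw(\bs)+1)$.
\item[(b)] Each derivative of $F$ of positive order is bounded, with $\|\nabla^2F\|\le C/\mu$ and $\|\nabla^{q+1}F\|\le C\omega$.
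\item[(c)] If $x_i=\dots=x_m=0$, then $\partial_jF(x)=0$ for $j>i$, and $|\partial_iF(x)|\le2\kappa_i\rho_i$.
\item[(d)] There is $\vartheta\in(0,1]$, depending on $F$, such that $\|\nabla F(x)+\vartheta x\|>0.005$ whenever $x_m<0.9$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\Upsilon\ge0$ and $\Upsilon(0)\le84$. At $x=0$ only the first link is stretched, and it contributes at most $\frac12$. Now use \eqref{eq:amp}.

(b) Write $\Upsilon'(z)=1000\,(R^3\chi_3(z/R)-R^2\chi_2(z/R))$, where $\chi_a(t)=t^a(1+t^2)^{-3/2}$. These two functions and all their derivatives are bounded. So $|\Upsilon^{(j+1)}|\le C_jR^{3-j}$ for $j\ge0$. The function $t\mapsto\kappa_i\rho_i^2\log\cosh(t/\rho_i)$ has $(j+1)$th derivative at most $C_j\kappa_i\rho_i^{1-j}$ in absolute value. Both bounds are at most $C/\mu$ for $j=1$ and at most $C\omega$ for $j=q$.

The affine form $\alpha_k\sqrt{\theta_i}(u_{i-1}-u_i)$ involves only $x_{i-1}$ and $x_i$, with coefficients at most $2$ in absolute value. Since $\alpha_k\ge1$, the derivatives of $t\mapsto\alpha_k\Upsilon(t/\alpha_k)$ obey the bounds for $\Upsilon$. Each coordinate appears in at most three terms, so the stated bounds follow.

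(c) This follows from $\Upsilon'(0)=\tanh0=0$ and $|\tanh|\le1$.

(d) Let $d_i=u_{i-1}-u_i$. The derivative of link $i$ with respect to $d_i$ is its \emph{force}
\[
\Phi_i=\alpha_kv_i\tanh\frac{d_i}{\theta_iv_i},\qquad v_i=\frac{\rho_i}{\alpha_k\theta_i^{3/2}} .
\]
We claim $v_i\ge1$. If $\alpha_k=1$, then $\kappa_i\ge1\ge\omega$ and so $\rho_i\ge1$. Otherwise $\theta_i=1$, and $\rho_i\ge\alpha_k$ follows from $\alpha_k^q\omega\le1$. Consequently $\tanh y\le v_i\tanh(y/v_i)\le y$ for $y\ge0$.

With $\Phi_{m+1}=0$, we have $\gamma_i\partial_iF=\Phi_{i+1}-\Phi_i$ at an interior node. At the end of block $k$ there is the additional term $\alpha_k\Upsilon'(z_k)$.

\emph{Step 1: if $\|\nabla F(x)\|\le0.01$, then all $z_k\ge0.9$.} The interior nodes of block $k$ have $\sum\gamma_i^2\le2\alpha_k^2$. By Cauchy--Schwarz, the forces in the block differ by at most $0.02\alpha_k$. Let $\zeta_k=z_{k-1}-z_k$, and put $\zeta_k=0$ beyond the last block. Some link of block $k$ has $d_i\ge\theta_i\zeta_k$, and some link has $d_i\le\theta_i\zeta_k$. So every link of the block satisfies
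\[
\Phi_i/\alpha_k\le\max\{\zeta_k,0\}+0.02,\qquad\text{and}\qquad\Phi_i/\alpha_k\ge\tanh\zeta_k-0.02\ \text{ if }\zeta_k\ge0 .
\]
Apply this at the end of block $k$, using $\alpha_{k+1}\le2\alpha_k$. Whenever $\zeta_k\ge0$, we get
\begin{equation}\label{eq:node}
\tanh\zeta_k-\Upsilon'(z_k)\le2\max\{\zeta_{k+1},0\}+0.07 .
\end{equation}
Since $R\ge1$, we have $\Upsilon'\le0$ on $(-\infty,1]$ and $\Upsilon'\le-3$ on $(-\infty,-0.1]\cup[0.1,0.9]$.

If the smallest $z_k$ were at most $-0.1$, then $\zeta_k\ge0\ge\zeta_{k+1}$, and \eqref{eq:node} would give $3\le0.07$. So all $z_k>-0.1$. Now suppose $k$ is the first index with $z_k<0.9$. Then $\zeta_k>0$ and $\zeta_{k+1}\le z_k+0.1$. If $z_k\ge0.1$, then \eqref{eq:node} gives $3\le2.07$. If $z_k<0.1$, it gives $0.66<\tanh0.8\le0.47$. Both are false, which proves Step 1.

\emph{Step 2: the regularizer.} We have
\[
\ip{\nabla F(x)}x=\sum_i\Phi_id_i-\Phi_1+\sum_k\alpha_k\Upsilon'(z_k)z_k .
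\]
Here $\Phi_1$ is bounded, $\Phi_id_i\ge\alpha_k(|d_i|-\theta_i)$, and $\Upsilon'(z)z\ge|z|-C$. Also
\[
\|x\|\le\sqrt3\sum_k\alpha_k\Big(|z_k|+\sum_{i\in\text{block }k}|d_i|\Big).
\]
So $\ip{\nabla F(x)}x\ge\|x\|/2-C_F$ for some $C_F\ge1$ depending on $F$. Take $\vartheta=0.001/C_F$. If $\|\nabla F(x)+\vartheta x\|\le0.005$, then $\|x\|/2-C_F\le0.005\|x\|$, so $\|x\|\le3C_F$ and $\|\nabla F(x)\|\le0.01$. Step 1 then gives $x_m\ge0.9$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:force}}

\paragraph{Part I: The function class.}
Let $U\in\R^{d\times m}$ have uniformly random orthonormal columns $U_1,\dots,U_m$. Fix a smooth cutoff $\varsigma:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a large $R_0$, define
\[
\chi(x)=\varsigma(\|x\|^2/R_0^2)\,x,\qquad\tilde F(x)=F(U^\top\chi(x))+\tfrac\vartheta2\|x\|^2 .
\]
We have $\|\chi\|\le2R_0$ and $\|\nabla^j\chi\|\le CR_0^{1-j}$ for $1\le j\le q+1$, uniformly in $d$. By the chain rule and Lemma~\ref{lem:chain}(b), $\|\nabla^2\tilde F\|\le C/\mu$ and $\|\nabla^{q+1}\tilde F\|\le C\omega$ once $R_0$ is large enough in terms of $F$.

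Enlarge $R_0$ so that $\|\nabla\tilde F(x)\|\ge1$ for $\|x\|\ge R_0$, which is possible because $\nabla F$ is bounded. For $\|x\|<R_0$ we have $U^\top\nabla\tilde F(x)=\nabla F(U^\top x)+\vartheta U^\top x$. So Lemma~\ref{lem:chain}(d) gives
\begin{equation}\label{eq:big}
\ip{U_m}{\chi(x)}<0.9\quad\Longrightarrow\quad\|\nabla\tilde F(x)\|>0.005 .
\end{equation}
Let $f(x)=1000\,C_3\,\epsilon r\,\tilde F(x/(C_3r))$. For a large constant $C_3$, we have $\|\nabla^2f\|\le1$ and $\|\nabla^{q+1}f\|\le1$. By Lemma~\ref{lem:chain}(a), $f(0)-\inf f\le C\Delta(w(\bs)+1/N)$, which is at most $\Delta$ if $c_0$ is small. So Assumption~\ref{asm:f} holds. Below we write points in the coordinates of $\tilde F$, in which the gradient of $f$ is $1000\epsilon\nabla\tilde F$.

\paragraph{Part II: The oracle class.}
At most $M_0=1+\sum_i\lfloor V_i(t)\rfloor$ queries are completed by time $t$. Put $\pi_0=1/(8M_0)$. Let $\pi_i=\pi(s_l)$ if link $i$ is assigned to $s_l$, and let $\pi_i=1$ for all other $i\in\{1,\dots,m+1\}$. Fix a small threshold $\eta_0\in(0,0.9)$.

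For a query $x$, let $y=U^\top\chi(x)$. Let $\iota$ be the largest index with $|y_\iota|>\eta_0$, or $0$ if there is none. Let $y^\circ$ be $y$ with the coordinates beyond $\iota$ set to zero. By Lemma~\ref{lem:chain}(c), $\nabla F(y^\circ)=A_1+A_2$, where $A_1$ is supported on the first $\iota$ coordinates and $A_2$ on coordinate $\iota+1$. Put $A_3=\nabla F(y)-\nabla F(y^\circ)$. With $\xi,\xi'$ independent and uniform on $[0,1]$, the oracle returns
\begin{equation}\label{eq:oracle}
1000\epsilon\Big[\vartheta x+\nabla\chi(x)^\top U\Big(A_1+\frac{\one[\xi\le\pi_{\iota+1}]}{\pi_{\iota+1}}A_2+\frac{\one[\xi'\le\pi_0]}{\pi_0}A_3\Big)\Big].
\end{equation}
This is unbiased.

The variable $\one[\xi\le\pi]/\pi-1$ has $L^p$ norm at most $2\pi^{-1/p'}$, and it vanishes if $\pi=1$. So the $A_2$ term is noisy only if link $\iota+1$ is assigned to some $s_l$ with $\pi(s_l)<1$. In that case \eqref{eq:signal} bounds the $L^p$ norm of its noise by $Cs_l\pi(s_l)^{-1/p'}$. This is at most $\sigma/2$ when the constant in $\pi(s)$ is large. Since $\|A_3\|\le C\eta_0\sqrt m/\mu$, we can choose $\eta_0$ so small that the $A_3$ term also contributes at most $\sigma/2$. So Assumption~\ref{asm:noise} holds. None of the choices so far depends on $d$.

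\paragraph{Part III: The time complexity.}
We compare the real run with an \emph{ideal run}. The two runs use the same seed and the same $U$, and they give the same pair $(\xi,\xi')$ to the $j$th completed query, for every $j$. Simultaneous completions are handled in a fixed order.

The ideal run keeps a counter, initially $0$. The \emph{level} of a query is the value of the counter when the query is started. A query of level $k$ is answered by \eqref{eq:oracle}, except that $\iota$ is computed from the first $k$ coordinates only and the $A_3$ term is deleted. If the counter still equals $k<m$ when this query completes, and if $\xi\le\pi_{k+1}$, then the counter increases to $k+1$.

Such an answer involves only $U_1,\dots,U_k$, together with $U_{k+1}$ when $\xi\le\pi_{k+1}$. So we may draw each column at the moment the counter reaches its index. Given the history while the counter equals $k$, each later column is then uniform on the unit sphere orthogonal to $U_1,\dots,U_k$.

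Call a point $x$ chosen at level $k$ \emph{good} if $|\ip{U_i}{\chi(x)}|\le\eta_0$ for all $i>k$. By Chebyshev's inequality, a point determined by the history fails to be good with probability at most $4mR_0^2/(\eta_0^2(d-m))$.

The algorithm learns nothing between consecutive completions. At most $n$ of the queries started in such an interval are still running when it ends, and these are determined by the history at its start. Every completed query is of this kind. A union bound over these at most $nM_0$ points and the output shows that, for $d$ large, all are good with probability at least $7/8$. Also, with probability at least $7/8$, no completed query has $\xi'\le\pi_0$. On these two events, induction over the completions shows that the real and ideal runs coincide.

In the ideal run, the number of completed queries of level $i-1$ needed to raise the counter to $i$ is geometric with success probability $\pi_i$. These numbers are independent, where we extend the run by unused samples if necessary. All these queries start after the counter has reached $i-1$. So if that happens at time $t_{i-1}$ and the number is $Y$, the counter reaches $i$ no earlier than $\Theta_Y(t_{i-1})$.

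Dropping the unassigned links, the counter reaches $m$ no earlier than $\Theta_{Y_M}\circ\dots\circ\Theta_{Y_1}(0)$. By hypothesis, it is below $m$ at time $t$ with probability at least $1/2$. Hence, with probability at least $1/4$, the real output is good and is chosen at a level below $m$. By \eqref{eq:big},
\[
\E\|\nabla f(\hat x)\|\ge1000\epsilon\cdot0.005\cdot\tfrac14>\epsilon .
\]
This holds on average over $U$, so it holds for some fixed $U$. \qed

\subsection{The Proofs of Theorems \ref{thm:lowfixed} and \ref{thm:lowuniv} and Corollary \ref{cor:deadline}}

Both theorems use the bound $\pi(s)b(s)\le C$.

\begin{proof}[Proof of Theorem \ref{thm:lowfixed}]
Choose $s$ with $D(s)t^\star(b(s))\ge T^\star/2$. Apply Lemma~\ref{lem:force} to $M=\lfloor c_0D(s)\rfloor\ge c_0D(s)/2$ copies of $s$. Each $Y_l$ is at most $1/(4\pi(s))$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ more than half of the $Y_l$ exceed $1/(4\pi(s))\ge b(s)/C$. On this event,
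\[
\sum_lt^\star(Y_l)\ge cM\,t^\star(b(s))\ge cT^\star .
\]
Decreasing $c$ makes the inequality strict, and the lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowuniv}]
Choose a schedule $\bs$ with $w(\bs)\le c/\Lambda$ and $T(\bs)>t$. It has at most $D(\bar s)\le e^\Lambda$ entries. Repeat each entry $k=\lceil C\Lambda\rceil$ times. For $c$ small, the new schedule has weight at most $c_0$.

The $k$ geometric variables that belong to an entry $s$ sum to less than $b(s)$ with probability at most
\[
\Pr\big(\mathrm{Bin}(b(s),\pi(s))\ge k\big)\le\big(e\,b(s)\pi(s)/k\big)^k\le e^{-k}.
\]
So with probability at least $1/2$, this happens for no entry. On that event, \eqref{eq:super} and monotonicity show that the composition in Lemma~\ref{lem:force} is at least $T(\bs)>t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deadline}]
Let $\epsilon'=\epsilon/a$ with $a=C_4\Lambda^{5+2p'}$, and mark the corresponding quantities with a prime. By \eqref{eq:D}, $D'(s)\ge a^{5/3}D(s)$ for $s\in[\epsilon,\bar s]$, and $D'(\epsilon')\ge a$. Also $\Lambda'\le\Lambda+2\log a$. So for $C_4$ large, a schedule of weight at most $C\Lambda^{7+2p'}$ for $\epsilon$ has weight at most $c/\Lambda'$ for $\epsilon'$. Theorem~\ref{thm:lowuniv}, applied with $\epsilon'$, now gives
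\[
t\ge\cT_{\epsilon'}(c/\Lambda')\ge\cT_\epsilon(C\Lambda^{7+2p'}),
\]
and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\end{document}
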